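```latex
\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Robust stability and eventual positivity]{Robust stability and eventual
positivity for chains of agents in discrete and continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when an infinite chain of agents remains stable in the supremum norm
under all small changes of its coefficients which depend on the agent and on
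time and which preserve the constant states. For a scalar recurrence with
finitely many real weights we prove that this happens if and only if some power
of the unperturbed operator has strictly positive weights. We obtain a similar
characterisation for continuous-time platoons whose characteristic function has
no zeros and satisfies the usual frequency-domain stability condition strictly.
For second-order platoons the threshold for robustness is critical damping,
which differs from the classical threshold. In either model, if the
frequency-domain condition holds strictly but a Perron-type inequality fails,
then the worst growth rate caused by perturbations of size $\eps$ is
$\exp(-\exp(\eps^{-1/2+o(1)}))$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Imagine a line of agents labelled by $k\in\ZZ$, and let $x_k(n)$ be the position
of agent $k$ after $n$ steps of the rule
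\begin{equation}\label{eq:toy}
x_k(n+1)=x_k(n)+\alpha\big(x_{k-1}(n)-x_k(n)\big)
-\beta\big(x_{k-2}(n)-x_{k-1}(n)\big),
\end{equation}
where $0<\alpha<1$. The case $\beta=0$ is the opening example of Paunonen and
Seifert \cite{PS16}. There each new position is an average of old ones, so
bounded configurations stay bounded, even if every agent picks a new $\alpha$ at
every step. For small $\beta>0$ one weight is negative and the maximum principle
is lost, but the system is still power-bounded on $\ell^\infty$ by a theorem of
Thom\'ee \cite{Tho65}. We ask (i) whether it stays stable when $\alpha$
fluctuates slightly from agent to agent and from step to step, (ii) which
systems tolerate such fluctuations, and (iii) how quickly instability develops
in the others.

The answer to (i) is no, however small the fluctuations are. To answer (ii) and
(iii) we consider the recurrence
\begin{equation}\label{eq:rec}
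x_k(n+1)=\sum_{j=0}^ra_jx_{k-j}(n),\quad k\in\ZZ,\ n\ge0,
\end{equation}
with real weights of sum one. We allow each of the $r+1$ weights to change by at
most $\eps$, depending on $k$ and $n$, while their sum remains one. We prove
that stability survives for some $\eps>0$ if and only if, for some $N$, all
$Nr+1$ coefficients of $(\sum_ja_jz^j)^N$ are positive. In other words, the only
robustly stable systems are those which obey a maximum principle over blocks of
$N$ steps, and all others can be made to grow exponentially. The growth can be
remarkably slow. For \eqref{eq:toy} with small $\beta>0$ the worst rate is
$\exp(-\exp(\eps^{-1/2+o(1)}))$. We prove corresponding results for the platoon
\begin{equation}\label{eq:plat}
y_k^{(m)}+\alpha_{m-1}y_k^{(m-1)}+\dots+\alpha_1y_k'=\alpha_0(y_{k-1}-y_k)
\end{equation}
with fluctuating gains, assuming that the unperturbed platoon satisfies the
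frequency-domain condition \eqref{eq:diff} below.

Positivity is a familiar \emph{sufficient} condition in this subject. It
underlies the theory of time-varying consensus \cite{Mor05,NL17}, and it lies
behind the boundedness results for special characteristic functions in
\cite{PS15,PS16,PS20}. For constant coefficients it is not needed; see
\cite{CF22,RS17,Tho65}. Other sufficient conditions for string stability,
covering nonlinear or heterogeneous chains, appear in \cite{KTP25,MRS19,SH96},
and \cite{FS18} gives impossibility results for chains subject to additive
disturbances. We know of no earlier result showing that robustness
\emph{forces} positivity.

The instability arises as follows. Unless a certain inequality of Perron type
holds, the system can reverse the sign of a sufficiently steep exponential
profile. Small perturbations can steepen the tail of a gentle step, a little at
a time, and after the reversal they can flatten it again. The result is a minute
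overshoot, which we feed back into the height of the step. Most of our
perturbations are found by prescribing a solution and reading off the
coefficients, as in counterexamples to unique continuation \cite{Mes92}. We also
adapt to signed weights the quadratic comparison functions of consensus theory
\cite{NL17}, and we use the description of polynomials with positive powers
given in \cite{BE15,DeA03}.

Section~\ref{sec:disc} treats \eqref{eq:rec} and ends with the main result,
Theorem~\ref{thm:disc}. Section~\ref{sec:ex} gives examples. In
Section~\ref{sec:cont} we exchange the roles of time and agent to obtain
Theorem~\ref{thm:cont} on platoons, and in Section~\ref{sec:cont_ex} we apply it
to platoons of orders two and three.

All functions are real-valued, apart from symbols and transforms. Functions on
$\RR$ are regarded as sequences by restriction, so it makes sense to translate
them by real numbers. We write $\check u(k)=u(-k)$,
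$\langle u,w\rangle=\sum_ku(k)w(k)$ and $\|w\|_\rho^2=\langle\rho,w^2\rangle$
for a weight $\rho$. Adjoints refer to the unweighted pairing. The positive
constants $c$, $C$ and those implicit in $\lesssim$ and $O$ may depend on the
unperturbed system, but not on $\eps$.

\section{The discrete-time system}\label{sec:disc}

Let $r\ge1$, let $f(z)=\sum_{j=0}^ra_jz^j$ be real with $f(1)=1$, and let
$T=f(S)$, where $S$ is the right shift. Call an operator
$w\mapsto(\sum_{j=0}^r\tilde a_j(k)w(k-j))_{k\in\ZZ}$ \emph{$\eps$-admissible}
if $|\tilde a_j(k)-a_j|\le\eps$ and $\sum_j\tilde a_j(k)=1$ for all $j$ and $k$.
Let $K_n(\eps)$ be the supremum of the norms on $\ell^\infty$ of products of $n$
such operators, and put
$$\omega(\eps)=\lim_{n\to\infty}n^{-1}\log K_n(\eps)\ge0 .$$
The system is \emph{robustly stable} if $\sup_nK_n(\eps)<\infty$ for some
$\eps>0$.

The symbol of $T$ is $\wh T(z)=\sum_ja_je^{zj}$, so that $T$ multiplies
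$(e^{-zk})$ by $\wh T(z)$. We use the same notation for other convolution
operators, and we put $\Lambda=\log\wh T$ and $v=\Lambda'(0)$. We call $T$
\emph{diffusive} if
\begin{equation}\label{eq:diff}
1-|\wh T(i\theta)|^2\ge c\min\{\theta^2,1\}
\end{equation}
for $|\theta|\le\pi$. This corresponds to the resolvent growth parameter $2$ in
\cite{PS16}. We say that $T$ satisfies the \emph{Perron inequality} if
\begin{equation}\label{eq:perron}
|\wh T(p+i\theta)|\le\wh T(p),\quad p,\theta\in\RR .
\end{equation}

Until the end of the proof of Proposition~\ref{prp:lower} we assume that $T$ is
diffusive, that \eqref{eq:perron} fails and that $\eps$ is small. We shall need
only the operators
$$T_b=T+bD,\qquad D=S-I,$$
where $b$ acts by multiplication. They are admissible when
$\|b\|_\infty\le\eps$. The inequality \eqref{eq:perron} fails at some $p\ne0$.
Reflecting the line if necessary, which replaces $S$ by $S^{-1}$ throughout, we
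may take $p>0$. The inequality also fails close to any real zero of $\wh T$.
Hence there is $p_*>0$ such that
\begin{equation}\label{eq:pstar}
\wh T(p)>0\ \text{ and }\ |\wh D(p)|\ge cp\ \text{ on }[0,p_*],\qquad
\sup_\theta|\wh T(p_*+i\theta)|>\wh T(p_*).
\end{equation}

With a view to Section~\ref{sec:cont} we record the features of the model that
will be used. In the present setting they are immediate.
\begin{enumerate}
\item[(P1)] An $\eps$-admissible operator fixes constants and has kernel
$a_{k-j}+O(\eps e^{-c|k-j|})$. The operators $T_b$ are uniformly bounded on the
spaces $\ell^2(\rho)$ for which $\frac12(\log\rho)'$ takes values in a fixed
neighbourhood of $[0,p_*]$.
\item[(P2)] Let $\check T_bu=(T_{\check b}\check u)\check{\ }$ be the mirror
image of $T_b$. Then $T_b^*\nabla=\nabla\check T_b$, where $\nabla=\pm D^*$. The
sign is chosen so that the Taylor expansion of $\nabla u$ begins with $u'$.
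\item[(P3)] We have $T_b-T_{b'}=U(b-b')WD$, where $U$ and $W$ are dominated by
convolution with a fixed, exponentially decaying measure. Here $U=W=I$.
\item[(P4)] We have $w-w(\cdot-s)=E_s*Dw$, where
$\sum_je^{\kappa|j|}|E_s(j)|\le C_\kappa e^{2\kappa|s|}$ for all small
$\kappa>0$.
\end{enumerate}

The first lemma says that slowly varying profiles solve the equation exactly for
a suitable $b$. Only finitely many derivatives matter in its hypotheses.

\begin{lem}\label{lem:control}
\textup{(a)} Let $0<p\le p_*$ and let $\delta/p$ be small. Suppose that
$|s_n^{(j)}|\lesssim\delta^j$ for $j\ge1$ and
$|(s_{n+1}-s_n)^{(j)}|\lesssim\delta^{2+j}$ for $j\ge0$. Then the functions
$$w_n(k)=\exp\big(n\Lambda(p)-pk-s_n(k-n\Lambda'(p))\big)$$
satisfy $w_{n+1}=T_{b_n}w_n$ with $|b_n|\lesssim\delta^2/p$.

\textup{(b)} Let $\delta$ be small. Suppose that $h_n'$ has no zeros, and that
$|h_n^{(j+1)}|\lesssim|h_n'|$ and $|(h_{n+1}-h_n)^{(j)}|\lesssim\delta^2|h_n'|$
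for $j\ge0$. Then $w_n(k)=h_n(\delta(k-vn))$ satisfies $w_{n+1}=T_{b_n}w_n$ with
$|b_n|\lesssim\delta$. If $h_n=h_0$ for all $n$, then also
$w_n=\check T_{b_n'}w_{n+1}$, and
\begin{equation}\label{eq:b}
b_n=\beta_0\delta\,h_0''/h_0'+O(\delta^2),\qquad
b_n'=-\beta_0\delta\,h_0''/h_0'+O(\delta^2).
\end{equation}
Here the quotients are evaluated at $\delta(k-vn)$, and $\beta_0$ depends only
on the system.
\end{lem}

\begin{proof}
Put $b_n=(w_{n+1}-Tw_n)/Dw_n$. In (a), Taylor's formula shows that $w_{n+1}$ and
$Tw_n$ both equal $\wh T(p)(1+\Lambda'(p)s_n'+O(\delta^2))w_n$, while
$Dw_n=(\wh D(p)+O(\delta))w_n$. The claim follows from \eqref{eq:pstar}.

In (b) the denominator is a non-zero constant times
$\delta h_n'(1+O(\delta))$. In the numerator the terms of order $1$ and $\delta$
cancel, which leaves $O(\delta^2|h_n'|)$. If $h_n=h_0$, then the numerator is a
constant times $\delta^2h_0''$, up to $O(\delta^3|h_0'|)$. The statement about
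$b_n'$ follows by reflection.
\end{proof}

Fix a small constant $c_1>0$, put $p_0=c_1\eps$, and for $p_0\le p\le p_*$ let
$$\delta_p=c_1\sqrt{\eps p},\qquad \psi_p(k)=e^{-pk}\sech(\delta_pk).$$
Then $\delta_p/p\le\sqrt{c_1}$ and $\delta_p^2/p=c_1^2\eps$. We take $c_1$ so
small that every application of Lemma~\ref{lem:control} below gives
$|b_n|\le\eps$. Say that a function $\psi$ can be \emph{reversed at cost $N$},
where $N\ge1/\eps$, if there are a product $M$ of at most $N$ admissible
operators $T_b$ and numbers $s,s'\in[-N,N]$ such that
\begin{equation}\label{eq:rev}
\big\langle\nabla\check\psi(\cdot-s'),M\psi(\cdot-s)\big\rangle\le-e^{-N}.
\end{equation}
A steep profile is reversed by the unperturbed system.

\begin{lem}\label{lem:flip}
The function $\psi_{p_*}$ can be reversed at cost $O(1/\eps)$.
\end{lem}

\begin{proof}
Write $p=p_*$, $\delta=\delta_p$ and
$F(s)=e^{ps}\langle\nabla\check\psi_p(\cdot-s),T^n\psi_p\rangle$ for $s\in\RR$.
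Then
$$\int_\RR F(s)e^{i\theta s}\,\dd s
=\mu(p+i\theta)\,\wh T(p+i\theta)^n\,
\frac\pi\delta\sech\Big(\frac{\pi\theta}{2\delta}\Big)
\sum_k\sech(\delta k)e^{i\theta k},$$
where the entire function $\mu\not\equiv0$ is defined by
$\nabla e^{zk}=\mu(z)e^{zk}$. By Poisson summation the last sum is at least
$\frac\pi\delta\sech(\frac{\pi\theta}{2\delta})$. Fix $\theta$ with
$|\wh T(p+i\theta)|>\wh T(p)$ and $\mu(p+i\theta)\ne0$. For a suitable
$n\asymp1/\delta$ the modulus of the integral is then at least $e^{-Cn}$ and at
least $2|\int F|$. So the negative part of $F$ has integral at least $e^{-Cn}$.

Using (P1) with the exponents $p\pm\delta/2$ we also have
$|F(s)|\le e^{Cn-\delta|s|/2}$. Hence $F(s)\le-e^{-Cn}$ for some $s$ with
$|s|\lesssim n/\delta\lesssim1/\eps$.
\end{proof}

The central step is to pass the reversal on to gentler profiles. Fix a smooth,
even, convex function $\nu$ with $\nu(\xi)=|\xi|$ for $|\xi|\ge1$, and let
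$$\chi_R(y)=\tfrac12\big(\nu(y+R)-\nu(y-R)\big),\quad R\ge0 .$$
Then $\chi_0=0$, $\chi_R(0)=0$, $0\le\chi_R'\le1$, and $\chi_R(y)=y$ for
$|y|\le R-1$. All partial derivatives of positive order in $R$ and $y$ are
bounded.

\begin{lem}\label{lem:transport}
Let $p_0\le p'\le p\le p_*$ and $p-p'\le\delta_p/4$. If $\psi_p$ can be reversed
at cost $N$, then $\psi_{p'}$ can be reversed at cost $\eps^{-3}N$.
\end{lem}

\begin{proof}
Write $\delta=\delta_p$, $d=\log(\psi_p/\psi_{p'})$ and
$\psi^R=\psi_{p'}\exp\chi_R(d)$. Lemma~\ref{lem:control}(a) applies to
$s_n(k)=-pk-\log\psi^R(k)$ with $R=\delta^2n$. So a product of $n$ admissible
operators $T_b$ maps a translate of $\psi_{p'}$ to a positive multiple of
$\psi^R(\cdot-s)$. The translation is by $s+O(n)$, and the multiple is
$e^{O(n)}$. By reflection and (P2), the adjoint of another such product maps a
translate of $\nabla\check\psi_{p'}$ to a positive multiple of
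$\nabla\check\psi^R(\cdot-s')$. We place these products on either side of $M$.

It remains to compare $\psi^R$ with $\psi_p$ in \eqref{eq:rev}. Since $d(0)=0$
and $|d'|\le3\delta$, they agree for $|k|\le(R-1)/(3\delta)$. Moreover, $\psi^R$
lies between $\psi_p$ and $\psi_{p'}$. Thus $\psi^R$, $\psi_p$ and their
derivatives are $O(e^{-pk-\delta|k|/2})$. As $M$ has norm at most $e^{CN}$ on
$\ell^2(e^{2pk})$, replacing $\psi_p$ by $\psi^R$ in both places changes the
pairing by at most $e^{CN-R/6}$. This is less than $e^{-N}/2$ for some
$R\asymp N$. Then $n=R/\delta^2\lesssim\eps^{-2}N$, and the new cost is
$O(N+n)$.
\end{proof}

From now on let $\delta=p_0+\delta_{p_0}\asymp\eps$. Define a decreasing step
$h$ and a density $\varpi$ by
$$H(\xi)=c_H\int_\xi^\infty e^{-\nu(y)}\,\dd y,\qquad h(k)=H(\delta k),\qquad
\varpi=\nabla\check h,$$
where $c_H$ is such that $H(-\infty)=1$. Then
$\varpi(k)=c_H\delta e^{-\nu(\delta k)}(1+O(\delta))$, and every translate of
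$\varpi$ has sum one.

\begin{lem}\label{lem:step}
The step $h$ can be reversed at a cost $N$ with
$\log N\lesssim\eps^{-1/2}\log(1/\eps)$.
\end{lem}

\begin{proof}
Passing from $p$ to $p-\delta_p/4$ decreases $\sqrt p$ by at least
$c_1\sqrt\eps/8$. So Lemma~\ref{lem:flip} and $O(\eps^{-1/2})$ applications of
Lemma~\ref{lem:transport} reverse $\psi_{p_0}$ at a cost $N$ of the stated size.

We have $\psi_{p_0}(k)=2e^{-\delta k-d(k)}$ with
$d(k)=\log(1+e^{-2\delta_{p_0}k})$. For $A\ge1$ put
$$h^R(k)=H\big(\delta k+\chi_R(d(k))+A\big).$$
The argument of $H$ has derivative between $\delta/2$ and $\delta$, and $h^0$ is
a translate of $h$. By Lemma~\ref{lem:control}(b) we can pass from a translate
of $h$ to $h^R$ in $R/\delta^2$ steps.

Let $R\ge A+1$ and consider $2c_H^{-1}e^Ah^R-\psi_{p_0}$. Since
$H(\xi)=c_He^{-\xi}$ for $\xi\ge1$, this function vanishes for
$k\ge-(A-1)/\delta$. Together with its derivatives it is $O(\psi_{p_0})$ where
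$d\le R-1$. Elsewhere it is $O(e^A+\psi_{p_0})$, and there $k\le-cR/\delta$.
Hence its norm in $\ell^2(e^{2p_0k})$, and those of its derivatives, are at most
$C\delta^{-1/2}(e^{-cA}+e^{A-cR})$. Take $A$ to be a large multiple of $N$ and
$R$ a large multiple of $A$. As in Lemma~\ref{lem:transport}, $h$ can then be
reversed at cost $\eps^{-3}N$.
\end{proof}

Thus a step with values in $[0,1]$ can be driven to have a negative
$\varpi$-average. To repeat this we must restore the shape of the step while
keeping the overshoot. For large $L$ let
$$\Phi(\xi)=\begin{cases}\nu(\xi+L)-L,&\xi\le-L/2,\\
-\nu(\xi),&\xi\ge-L/2,\end{cases}$$
and let $V'=c_He^\Phi$. With $s'$ as in the reversal of $h$ and
$\xi=\delta(k-s'-vn)$, define
$$g_n=1-H(\xi+L),\qquad\varpi_n=\nabla\big[H(-\xi)\big],\qquad
\rho_n=\nabla\big[V(\xi)\big].$$
Then $\rho_n=c_H\delta e^{\Phi(\xi)}(1+O(\delta))$. Moreover,
$\varpi_n\lesssim\rho_n$, $\|g_n\|_{\rho_n}\lesssim1$ and
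$\frac12\le\langle\varpi_n,g_n\rangle\le1$. Here and below the constants are
independent of $L$. Lemma~\ref{lem:control}(b) and (P2) provide $b_n^g$,
$b_n^\varpi$ and $b_n^\rho$, all $O(\delta)$, such that
$$T_{b_n^g}g_n=g_{n+1},\qquad T_{b_n^\varpi}^*\varpi_{n+1}=\varpi_n,\qquad
T_{b_n^\rho}^*\rho_{n+1}=\rho_n .$$
Let $b_n=b_n^g$ where $\xi<-L/2$, and $b_n=b_n^\varpi$ elsewhere. By
\eqref{eq:b}, both $b_n$ and $b_n^\rho$ equal
$-\beta_0\delta\Phi'(\xi)+O(\delta^2)$.

\begin{lem}\label{lem:energy}
If $z\in\ell^2(\rho_n)$ and $\langle\varpi_n,z\rangle=0$, then
$\|T_{b_n}z\|_{\rho_{n+1}}\le(1-c\delta^2)\|z\|_{\rho_n}$.
\end{lem}

\begin{proof}
Write $\rho=\rho_n$ and $P=T_{b_n^\rho}$, and let $P(k,j)$ be the kernel of $P$.
Since $P1=1$ and $P^*\rho_{n+1}=\rho$, we have
\begin{align*}
\|z\|_\rho^2-\|Pz\|_{\rho_{n+1}}^2
&=\tfrac12\sum_{k,j,j'}\rho_{n+1}(k)P(k,j)P(k,j')\big(z(j)-z(j')\big)^2\\
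&=\sum_{j,s}\rho(j)\big(\Gamma(s)+O(\delta e^{-c|s|})\big)
\big(z(j)-z(j-s)\big)^2,
\end{align*}
where $\Gamma(s)=\frac12\sum_ja_ja_{j+s}$. The second line uses (P1) and the
fact that $\rho_{n+1}(k)/\rho(j)$ and $\rho(k)/\rho(j)$ are
$e^{O(\delta(1+|k-j|))}$. Put $\zeta=\rho^{1/2}Dz$. By (P4) and the same fact,
$\rho^{1/2}(z-z(\cdot-s))$ differs from $E_s*\zeta$ by
$O(\delta e^{2\kappa|s|})\|\zeta\|_2$ in $\ell^2$. Moreover,
$$\sum_s\Gamma(s)|\wh E_s(i\theta)|^2
=\frac{1-|\wh T(i\theta)|^2}{|\wh D(i\theta)|^2}\ge c$$
by \eqref{eq:diff}. Taking $\kappa$ small and using Plancherel's theorem, we get
\begin{equation}\label{eq:garding}
\|Pz\|_{\rho_{n+1}}^2\le\|z\|_\rho^2-c\|Dz\|_\rho^2 .
\end{equation}

Next we show that
\begin{equation}\label{eq:poincare}
\delta\|z\|_\rho\lesssim\|Dz\|_\rho .
\end{equation}
Regard $z$ as a step function, and let $\tilde z$ be its moving average over
unit intervals. By (P4), the weighted $L^2$-norms of $\tilde z'$ and
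$z-\tilde z$ are $O(\|Dz\|_\rho)$. We use Hardy's inequalities
$$\int_0^Ye^{-y}\big(u-u(0)\big)^2\le4\int_0^Ye^{-y}(u')^2,\qquad
\int_0^\infty e^yu^2\le4\int_0^\infty e^y(u')^2,$$
the second of which holds whenever its left side is finite. Apply the first to
$\tilde z$ on $\xi\ge0$ and on $-L\le\xi\le0$, and the second on $\xi\le-L$. If
$z_*$ is the value of $\tilde z$ at $\xi=0$, this gives
$\|z-z_*1_{\{\xi>-L\}}\|_\rho\lesssim\delta^{-1}\|Dz\|_\rho$. Pairing with
$\varpi_n$ gives the same bound for $|z_*|$, and \eqref{eq:poincare} follows.

Finally, $\|(T_{b_n}-P)z\|_{\rho_{n+1}}\lesssim\delta^2\|Dz\|_\rho$ by (P3). In
view of \eqref{eq:poincare}, replacing $P$ by $T_{b_n}$ changes the left side of
\eqref{eq:garding} by $O(\delta)\|Dz\|_\rho^2$. One more application of
\eqref{eq:poincare} completes the proof.
\end{proof}

\begin{prp}\label{prp:lower}
Suppose that $T$ is diffusive and violates \eqref{eq:perron}. Then, for all
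small $\eps>0$,
$$\omega(\eps)\ge\exp\big(-\exp(C\eps^{-1/2}\log(1/\eps))\big).$$
Growth at least at this rate is produced by a single sequence of admissible
operators $T_b$ acting on a bounded monotone initial state.
\end{prp}

\begin{proof}
We first follow a solution of $w_{n+1}=T_{b_n}w_n$, with $b_n$ as above. Write
$w_n=A_ng_n+z_n$ with $\langle\varpi_n,z_n\rangle=0$, and put
$Z_n=\|z_n\|_{\rho_n}$. We have $|Dg_n|\lesssim e^{-|\xi+L|}$. The function
$b_n-b_n^g$ is supported in $\xi\ge-L/2$, and $b_n-b_n^\varpi$ is supported in
$\xi<-L/2$, where $\varpi_n$ has mass $O(e^{-L/2})$. Hence (P3) and the
Cauchy--Schwarz inequality give
$$\|T_{b_n}g_n-g_{n+1}\|_{\rho_{n+1}}\lesssim e^{-3L/4},\qquad
|\langle\varpi_{n+1},T_{b_n}z_n\rangle|\lesssim e^{-L/4}Z_n .$$
Together with Lemma~\ref{lem:energy} this yields
\begin{equation}\label{eq:recursion}
\begin{aligned}
|A_{n+1}-A_n|&\le Ce^{-L/4}Z_n+Ce^{-3L/4}|A_n|,\\
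Z_{n+1}&\le(1-c\delta^2+Ce^{-L/4})Z_n+Ce^{-3L/4}|A_n|.
\end{aligned}
\end{equation}

Let $M$, $N$, $s$ and $s'$ be as in the reversal of $h$. Let $L_0$ be a large
multiple of $N$, and let the integer $n_1$ be a large multiple of
$L_0/\delta^2$. Choose $L\in[L_0,L_0+1]$ so that $s'+vn_1-L/\delta-s$ is an
integer. Then $g_{n_1}$ is an integer translate of $g=1-h(\cdot-s)$. Let $\rho$
be the weight of which $\rho_{n_1}$ is the same translate. Suppose that
\begin{equation}\label{eq:state}
w=Ag+z,\qquad A>0,\qquad\|z\|_\rho\le e^{-5L/8}A,
\end{equation}
and put $w_0=Mw$. Since $|\Phi'|\le1$ we have $\rho_0\le e^{CN+L}\rho$, so
$\|Mz\|_{\rho_0}\le e^{CN-L/8}A$. Also $\|Mg\|_{\rho_0}\le e^{CN}$. Since
$M1=1$, the reversal \eqref{eq:rev} gives
$\langle\varpi_0,Mg\rangle\ge1+e^{-N}$. Therefore
$$A_0\ge(1+e^{-N}-e^{CN-L/8})A,\qquad|A_0|+Z_0\le e^{CN}A .$$
Recall that $N\ge1/\eps$. By \eqref{eq:recursion}, the quantity $|A_n|+Z_n$ at
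most doubles for $n\le n_1$. Consequently
$$|A_{n_1}-A_0|\le n_1e^{CN-L/4}A,\qquad
Z_{n_1}\le e^{CN}\big(e^{-L}+\delta^{-2}e^{-3L/4}\big)A .$$
If $L_0/N$ is large enough, then $A_{n_1}\ge(1+e^{-N}/2)A$ and
$Z_{n_1}\le e^{-5L/8}A_{n_1}$.

So an integer translate of $w_{n_1}$ satisfies \eqref{eq:state}, with $A$
multiplied by at least $1+e^{-N}/2$. Starting from $w=g$, we may repeat this
cycle of at most $N+n_1$ steps for ever. As
$\|w_{n_1}\|_\infty\ge\langle\varpi_{n_1},w_{n_1}\rangle\ge A_{n_1}/2$, the
solution grows at a rate of at least $e^{-2N}$. The result now follows from
Lemma~\ref{lem:step}.
\end{proof}

\begin{rem}\label{rem:gaps}
By \eqref{eq:state}, at the start of each cycle the solution oscillates by at
least $cA$ on an interval of length $2/\delta$. So the differences between
neighbours grow exponentially as well.
\end{rem}

The next result shows that the double exponential is not an artefact of the
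construction.

\begin{prp}\label{prp:upper}
Suppose that $T$ is diffusive. Then, for all small $\eps>0$, we have
$K_n(\eps)\le C$ whenever $n\le\exp(\exp(c\eps^{-1/2}))$.
\end{prp}

\begin{proof}
Let $G_\tau$ be the kernel of $T^\tau$. For small real $p$, \eqref{eq:diff}
gives $|\wh T(p+i\theta)|\le\wh T(p)e^{-c\min\{\theta^2,1\}}$. The formula
$$G_\tau(j)=\frac{e^{-pj}}{2\pi}\int\wh T(p+i\theta)^\tau e^{-ij\theta}
\,\dd\theta$$
shows that $|G_\tau(j)|\lesssim e^{\tau\Lambda(p)-pj}$. Since $\Lambda''(0)>0$,
there is $r_0>0$ such that for $|j-v\tau|\le3r_0\tau$ the equation
$\Lambda'(p)=j/\tau$ has a small solution. For this $p$, Laplace's method gives
$$G_\tau(j)=\big(1+O(\tau^{-1/2})\big)Q_\tau(j),\qquad
Q_\tau(j)=\frac{e^{\tau\Lambda(p)-pj}}{(2\pi\tau\Lambda''(p))^{1/2}},$$
uniformly in $j$. Here $(\log Q_\tau)''=O(1/\tau)$. For $|j-v\tau|\ge r_0\tau$,
a small fixed $p$ of the appropriate sign gives
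$|G_\tau(j)|\lesssim e^{-c|j-v\tau|}$.

Call $w>0$ \emph{$\gamma$-flat} if $w(k)\le e^\gamma w(j)$ whenever
$|k-j|\le1$. Let $\gamma$ be small and $w$ be $\gamma$-flat. In
$\sum_jG_\tau(j)w(k-j)$, the terms with $|j-v\tau|\ge r_0\tau$ have total
modulus $O(e^{-c\tau})$ times the contribution of those with $|j-v\tau|\le1$. It
follows that
\begin{equation}\label{eq:abs}
|G_\tau|*w\lesssim T^\tau w
\end{equation}
for large $\tau$. This also holds for bounded $\tau$, since then
$T^\tau w=(1+O(\gamma))w$. For large $\tau$ and $|l|\le r_0\tau$, the function
$u=T^\tau w$ satisfies
$$u(k+l)=\big(1+O(\tau^{-1/2})\big)
\sum_{|j-v\tau|\le2r_0\tau}Q_\tau(j+l)w(k-j).$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:convex}
u(k+l)u(k-l)\ge u(k)^2\exp(-Cl^2/\tau-C\tau^{-1/2}).
\end{equation}
This remains true if a non-negative constant is added to $u$.

Now let $x_{n+1}=P_nx_n$ with admissible operators $P_n$ and
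$\|x_0\|_\infty\le1$. For small $\gamma',\eta>0$ put
$w_n^\pm=1\pm\gamma'x_n+n\eta$, so that $w_{n+1}^\pm=P_nw_n^\pm+\eta$. We claim
that both functions are $\gamma$-flat for $n\le1/\eta$. This holds for $n=0$ if
$\gamma'$ is small compared with $\gamma$. Suppose that it holds at all times
before $n$. Then $\eta\le w_n^\pm\le4$, because $P_{n-1}w_{n-1}^\pm>0$ and
$w_n^++w_n^-\le4$.

Drop the sign and put $u_j=T^{n-j}w_j+(n-j)\eta$. For $j<n$ we have
$|(P_j-T)w_j|\lesssim\eps Tw_j$ by (P1), and $Tw_j$ is $C\gamma$-flat. So
\eqref{eq:abs} gives $u_{j+1}=(1+O(\eps))u_j$. Hence
$w_n=e^{O(\eps\tau)}u_{n-\tau}$ for $\tau\le n$, while
$w_n=(1+n\eta)e^{O(\gamma'+\eps\tau)}$ for $\tau>n$. Let
$$\Omega(l)=\sup_k|\log w_n(k+l)-\log w_n(k)|,\quad l\ge1,$$
and take $\tau=\lceil l\eps^{-1/2}\rceil$. In either case, using
\eqref{eq:convex} in the first, the second differences of $\log w_n$ with step
$l$ are at least $-C(l\eps^{1/2}+\eps^{1/4}+\gamma')$. Therefore
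$$2\Omega(l)\le\Omega(2l)+C(l\eps^{1/2}+\eps^{1/4}+\gamma').$$
Iterating $J$ times, we obtain
$$\Omega(l)\le2^{-J}\log(4/\eta)+C(J\eps^{1/2}+\eps^{1/4}+\gamma'),
\quad1\le l\le2 .$$
Take $J=\lfloor\gamma'\eps^{-1/2}\rfloor$ and $\eta=\exp(-2^{J/2})$. If $\gamma'$
and then $\eps$ are small enough, the right side is at most $\gamma/2$. This
proves the claim. In particular $w_n^\pm>0$, so $\|x_n\|_\infty\le2/\gamma'$ for
$n\le1/\eta$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:disc}
Let $r\ge1$, and let $f(z)=\sum_{j=0}^ra_jz^j$ be real with $f(1)=1$.
\begin{enumerate}
\item[\textup{(a)}] The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] the system \eqref{eq:rec} is robustly stable;
\item[\textup{(ii)}] $\omega(\eps)=0$ for some $\eps>0$;
\item[\textup{(iii)}] for some $N\ge1$ the coefficients of $1,z,\dots,z^{Nr}$ in
$f^N$ are all strictly positive.
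\end{enumerate}
\item[\textup{(b)}] If $T$ is diffusive and violates \eqref{eq:perron}, then for
all small $\eps>0$
\begin{equation}\label{eq:rate}
c\,\eps^{-1/2}\le\log\log\frac1{\omega(\eps)}\le C\eps^{-1/2}\log\frac1\eps .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Part (b) follows from Propositions~\ref{prp:lower} and~\ref{prp:upper}, since
$K_n(\eps)$ is submultiplicative in $n$. If (iii) holds and $\eps$ is small,
then every product of $N$ admissible operators is a stochastic matrix. This
gives (i), which implies (ii).

Assume (ii). Let $\tilde f$ be any real polynomial of degree at most $r$ close
to $f$. Then the system defined by $\tilde f/\tilde f(1)$ also satisfies (ii),
so $|\tilde f|\le\tilde f(1)$ on the unit circle. Applying this to
$\tilde f-\eta(1+z)$ with small $\eta>0$ shows that all systems near $f$ are
diffusive. By Proposition~\ref{prp:lower}, we therefore have
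$|\tilde f(z)|\le\tilde f(|z|)$ for all $z$ and all $\tilde f$ near $f$. Taking
$\tilde f=f-\eta(1+z)$ gives
\begin{equation}\label{eq:strict}
|f(z)|<f(|z|),\quad z\notin[0,\infty).
\end{equation}
Every $\tilde f$ near $f$ has $\tilde f(0)\ge0$, so $a_0>0$. Every such
$\tilde f$ has $\tilde f(-t)\le\tilde f(t)$ for $t>0$, so $a_1>0$. Reversing the
order of the coefficients gives $a_r,a_{r-1}>0$. By \cite[Theorem~1]{BE15} (see
also \cite{DeA03}), a real polynomial of degree $r$ with
$a_0,a_1,a_{r-1},a_r>0$ which satisfies \eqref{eq:strict} has a power all of
whose coefficients are strictly positive. This is (iii).
\end{proof}

\section{Examples of discrete-time systems}\label{sec:ex}

For the system \eqref{eq:toy} we have $f(z)=1-\alpha+(\alpha+\beta)z-\beta z^2$.
On the unit circle,
$$1-|f(z)|^2=|1-z|^2\big((\alpha+\beta)(1-\alpha-\beta)
-\beta(1-\alpha)|1+z|^2\big).$$
If $\beta>0$, then $f$ is negative at large positive arguments, so
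\eqref{eq:perron} fails. The operator $T_b$ is obtained by replacing $\alpha$
with $\alpha+b$. We arrive at the following result.

\begin{cor}
Let $0<\alpha<1$ and $\beta>0$, and suppose that
$(\alpha+\beta)(1-\alpha-\beta)>4\beta(1-\alpha)$, as is the case for
$\alpha=1/2$ and $\beta=1/10$. Then \eqref{eq:toy} is power-bounded on
$\ell^\infty$. For every $\eps>0$, however, replacing $\alpha$ by suitable
numbers $\alpha_k(n)\in[\alpha-\eps,\alpha+\eps]$ produces an exponentially
growing solution with bounded initial state. Moreover, \eqref{eq:rate} holds.
\end{cor}

Condition (iii) of Theorem~\ref{thm:disc} forces the first two and the last two
weights to be positive. So for $r\le3$ robust stability means that all weights
are positive. For $r=4$ negative weights become possible. If $0<\eta<1/2$, then
the square of $1+z-\eta z^2+z^3+z^4$ has positive coefficients, and after
normalisation this polynomial defines a robustly stable system.

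\section{From discrete to continuous time}\label{sec:cont}

Consider the platoon \eqref{eq:plat} for $k\ge1$ and $t\in\RR$. Here $y_k$ is
the displacement of vehicle $k$ from steady motion, and the motion $y_0$ of the
leader is given. Put
$$q(\lambda)=\lambda^m+\alpha_{m-1}\lambda^{m-1}+\dots+\alpha_0,\qquad
\phi(\lambda)=\alpha_0/q(\lambda),$$
so that $\phi$ is the characteristic function in the sense of \cite{PS15,PS16}.
We assume that $q$ is real and that the largest real part $\sigma_0$ of its
roots is negative. Then every $\alpha_j$ is positive. The map
$T\colon y_{k-1}\mapsto y_k$ on $L^\infty(\RR)$ is convolution with the impulse
response $a$, whose Laplace transform is $\phi$. Its symbol is
$\wh T(z)=\phi(-z)$.

Replace the gains by measurable functions with
$|\tilde\alpha_j(t)-\alpha_j|\le\eps\alpha_j$. For small $\eps$, each bounded
$y_{k-1}$ still determines a unique bounded $y_k$, and we call the resulting
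operator \emph{$\eps$-admissible}. We define $K_n(\eps)$, $\omega(\eps)$ and
robust stability as before, with norms on $L^\infty(\RR)$. Robust stability thus
means that
$$\sup_{k\ge1}\|y_k\|_\infty\le C\|y_0\|_\infty$$
however the gains of each vehicle vary within a small tolerance. The platoon is
\emph{diffusive} if \eqref{eq:diff} holds for all $\theta\in\RR$, which is the
strict form of the usual condition $|\phi(i\theta)|\le1$. The Perron inequality
becomes
\begin{equation}\label{eq:perron_c}
|\phi(\lambda)|\le\phi(\re\lambda),\quad\re\lambda>\sigma_0 .
\end{equation}

\begin{prp}\label{prp:transfer}
Propositions~\ref{prp:lower} and~\ref{prp:upper} hold for diffusive platoons,
with \eqref{eq:perron_c} in place of \eqref{eq:perron}. Here $T_b$ is obtained
by replacing $\alpha_0$ with $\alpha_0(1+b(t))$.
\end{prp}

\begin{proof}
The vehicle index now plays the part of $n$, the time $t$ plays the part of $k$,
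and sums over $\ZZ$ become integrals over $\RR$. The proofs in
Section~\ref{sec:disc} used the model only through \eqref{eq:diff},
\eqref{eq:pstar}, (P1)--(P4), Lemma~\ref{lem:control} and the inversion formula
for $G_\tau$. The last holds for $\tau\ge2$, since
$\phi(\lambda)=O(1/|\lambda|)$. We check the others, writing
$\partial=\dd/\dd t$. A reflection, if one is needed, replaces $\partial$ by
$-\partial$.

The relation $\tilde w=T_bw$ means that
$\alpha_0^{-1}q(\partial)\tilde w=w+b(w-\tilde w)$. With $D=I-T$ this gives
$$T_b=T+Tb(I+Tb)^{-1}D .$$
We have $\phi>0$ on $(\sigma_0,\infty)$ and $\phi'(0)\ne0$. By the maximum
modulus principle, $\sup_\theta|\phi(\sigma+i\theta)|$ is strictly decreasing in
$\sigma$. So $1-\phi$ has no positive zeros, and \eqref{eq:perron_c} fails near
any zero in $(\sigma_0,0)$. This gives \eqref{eq:pstar}.

Property (P1) follows from the variation of constants formula and the Neumann
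series. Property (P3) holds with $U=T(I+bT)^{-1}$ and $W=(I+Tb')^{-1}$. For (P2)
take $\nabla=(\alpha_0-q(-\partial))/\alpha_1$, so that $\nabla T^*$ is a
constant multiple of $D^*$. With $B=b(I+T^*b)^{-1}$ we have
$T_b^*=T^*+D^*BT^*$ and $\check T_b=T^*+T^*BD^*$, and (P2) follows. In (P4) the
measure $E_s$ has the two-sided Laplace transform
$$\frac{1-e^{-\lambda s}}{1-\phi(\lambda)}
=1-e^{-\lambda s}+\frac{1-e^{-\lambda s}}\lambda\cdot
\frac{\alpha_0\lambda}{q(\lambda)-\alpha_0}.$$
The last factor is rational and bounded at infinity, and by \eqref{eq:diff} it
has no poles on $i\RR$. So it is the transform of an exponentially decaying
measure, which gives (P4).

For Lemma~\ref{lem:control} put
$$b_n=\frac{\alpha_0^{-1}q(\partial)w_{n+1}-w_n}{w_n-w_{n+1}}.$$
In part (a) we have
$\alpha_0^{-1}q(\partial)w_{n+1}=(\wh T(p+s_n')^{-1}+O(\delta^2))w_{n+1}$ and
$w_{n+1}=(\wh T(p+s_n')+O(\delta^2))w_n$. So the numerator is $O(\delta^2)w_n$
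and the denominator is $(\wh D(p)+O(\delta))w_n$. In part (b) the denominator is
$v\delta h_n'(1+O(\delta))$, where $v=\alpha_1/\alpha_0$. The terms of order $1$
and $\delta$ in the numerator cancel, and the remaining terms have the same form
as before.
\end{proof}

Say that $q$ has a \emph{dominant root} if $\sigma_0$ is a simple root of $q$
and all other roots have smaller real part.

\begin{thm}\label{thm:cont}
Suppose that $\sigma_0<0$ and that the platoon \eqref{eq:plat} is diffusive.
\begin{enumerate}
\item[\textup{(a)}] The following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] the platoon is robustly stable;
\item[\textup{(ii)}] $\omega(\eps)=0$ for some $\eps>0$;
\item[\textup{(iii)}] $q$ has a dominant root, and
$|\phi(\lambda)|<\phi(\re\lambda)$ for all non-real $\lambda$ with
$\re\lambda>\sigma_0$;
\item[\textup{(iv)}] $q$ has a dominant root, and some convolution power
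$a^{*N}$ is strictly positive on $(0,\infty)$.
\end{enumerate}
\item[\textup{(b)}] If \eqref{eq:perron_c} fails, then \eqref{eq:rate} holds for
all small $\eps>0$, and exponential growth can be produced by varying $\alpha_0$
alone.
\end{enumerate}
\end{thm}

\begin{proof}
Part (b) follows from Proposition~\ref{prp:transfer}, and (i) implies (ii).

Assume (ii). Diffusivity is an open condition on $q$. So by (b), the inequality
\eqref{eq:perron_c} holds for every real monic $\tilde q$ of degree $m$ near
$q$. Letting $\lambda$ approach a rightmost root, we see that each such
$\tilde q$ has a real rightmost root. If $q$ had no dominant root, a small
change would move a non-real pair to the right of all other roots, which is
therefore impossible. Now suppose that $|q(\lambda)|=q(\sigma)$, where
$\lambda=\sigma+i\theta$, $\sigma>\sigma_0$ and $\theta\ne0$. Adding a small
positive constant to $q$ shows that $q(\lambda)=q(\sigma)$. This cannot happen
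if $m\le2$. If $m\ge3$, then for small $\eta>0$
$$|q(\lambda)+\eta\lambda^2|=q(\sigma)+\eta(\sigma^2-\theta^2)+O(\eta^2)
<q(\sigma)+\eta\sigma^2,$$
which is again a contradiction. Hence (iii) holds.

Assume (iii). Then $(\log\phi)''\ge0$ on $(\sigma_0,\infty)$. If it vanished at
$\sigma$, the first non-linear term in the expansion of $\log\phi(\sigma+z)$
would be a positive multiple of $z^{2j}$ with $j\ge2$. Then (iii) would fail for
small $z$ with argument $\pi/j$. So $(\log\phi)''>0$. Let $r_1,\dots,r_m$ be the
roots of $q$, and put
$$X_\sigma(\theta)=\frac{\phi(\sigma+i(\sigma-\sigma_0)\theta)}{\phi(\sigma)}
=\prod_{j=1}^m\Big(1+i\theta\,\frac{\sigma-\sigma_0}{\sigma-r_j}\Big)^{-1}.$$
This family extends continuously to $\sigma\in[\sigma_0,\infty]$, with end
values $(1+i\theta)^{-1}$ and $(1+i\theta)^{-m}$. On this compact range we have
$|X_\sigma(\theta)|\le C/(1+|\theta|)$, $|X_\sigma(\theta)|<1$ for $\theta\ne0$,
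and $d_\sigma=-(\log X_\sigma)''(0)>0$. By Laplace's method,
$$N^{1/2}\int_\RR X_\sigma(\theta)^Ne^{-NX_\sigma'(0)\theta}\,\dd\theta
\to(2\pi/d_\sigma)^{1/2},\quad N\to\infty,$$
uniformly in $\sigma$. By the inversion formula, the integral is a positive
multiple of $a^{*N}(t)$ at $t=-N\phi'(\sigma)/\phi(\sigma)$. These points cover
$(0,\infty)$, so (iv) holds.

Finally, assume (iv). We show that a product of $N$ admissible operators has a
non-negative kernel when $\eps$ is small. Since it fixes constants, it then has
norm one, and (i) follows. Write the equation of one vehicle as a first-order
system. By the roughness of exponential dichotomies \cite[Lecture~4]{Cop78}, the
splitting between the root $\sigma_0$ and the other roots persists under the
perturbation, and its projections and exponents change by $O(\eps)$. So an
admissible operator has the kernel
$$\tilde a(t,s)=\exp\Big(\int_s^t\tilde\sigma\Big)
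\Big(\frac{\alpha_0}{q'(\sigma_0)}+O(\eps)+O(e^{-c(t-s)})\Big),\quad t>s,$$
where $\tilde\sigma=\sigma_0+O(\eps)$ and $q'(\sigma_0)>0$.

The kernel of the product is an integral over the simplex
$s=t_0<t_1<\dots<t_N=t$. The integrand is a positive function $E$, with $\log E$
having Lipschitz constant $O(\eps)$, times a bounded factor. This factor is at
least $c$ when all the gaps $t_j-t_{j-1}$ exceed a fixed $\tau_0$. Suppose that
$t-s\ge2N\tau_1$ and $\eps\tau_1\le1$. Moving a length of at most $\tau_1$ from
the longest gap to a short one changes $E$ by a bounded factor. So the set on
which some gap is below $\tau_0$ carries a fraction $O(\tau_0/\tau_1)$ of
$\int E$, and the kernel is positive if $\tau_1$ is large. Fix such a $\tau_1$.
For $0<t-s\le2N\tau_1$ we have $\tilde a(t,s)=a(t-s)+O(\eps(t-s)^{m-1})$, so the
kernel of the product is $a^{*N}(t-s)+O(\eps(t-s)^{mN-1})$. This is positive for
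small $\eps$, because $a^{*N}(t)\ge ct^{mN-1}$ on $(0,2N\tau_1]$.
\end{proof}

\section{Examples in continuous time}\label{sec:cont_ex}

For $m=2$ we have
$|q(i\theta)|^2-\alpha_0^2=\theta^4+(\alpha_1^2-2\alpha_0)\theta^2$, so the
platoon is diffusive exactly when $\alpha_1^2>2\alpha_0$. For $m\le3$ a dominant
root already makes $a$ strictly positive on $(0,\infty)$. This is clear if all
roots are real. Otherwise $a(t)$ is a positive multiple of
$e^{\sigma_0t}\int_0^te^{-\gamma s}\sin(\theta s)\,\dd s$ for some
$\gamma,\theta>0$, which is positive. Theorem~\ref{thm:cont} therefore gives the
following result.

\begin{cor}\label{cor:plat}
\textup{(a)} Let $m=2$, $\alpha_0,\alpha_1>0$ and $\alpha_1^2>2\alpha_0$. The
platoon is robustly stable if and only if $\alpha_1^2>4\alpha_0$. If
$\alpha_1^2<4\alpha_0$, then arbitrarily small variations of $\alpha_0$ produce
exponential growth along the platoon, and \eqref{eq:rate} holds.

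\textup{(b)} A diffusive platoon with $m=3$ and $\sigma_0<0$ is robustly stable
if and only if $q$ has a dominant root.
\end{cor}

Part (a) covers the linearised optimal velocity model \cite{Ban95}. There
$\alpha_1=\kappa$ is the sensitivity of the drivers and $\alpha_0=\kappa V'$,
where $V'$ is the slope of the optimal velocity function. The classical
stability threshold is $V'=\kappa/2$, whereas the threshold for robust stability
is $V'=\kappa/4$.

The platoon in \cite[Section~5]{PS16} has $q(\lambda)=(\lambda+\zeta)^3$ with
$\zeta>0$. It is diffusive and has a positive impulse response, but by part (b)
it is not robustly stable. Indeed, any small increase in $\alpha_0$ makes the
rightmost roots non-real, so arbitrarily small variations of this one gain
produce exponential growth. By Remark~\ref{rem:gaps}, the velocities then grow
exponentially along the platoon as well. Separating one of the three roots to
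the right along the negative real axis restores robust stability.

\begin{thebibliography}{99}

\bibitem{Ban95} M.~Bando, K.~Hasebe, A.~Nakayama, A.~Shibata and Y.~Sugiyama.
Dynamical model of traffic congestion and numerical simulation.
\emph{Phys. Rev. E} 51 (1995), 1035--1042.

\bibitem{BE15} W.~Bergweiler and A.~Eremenko. Distribution of zeros of
polynomials with positive coefficients. \emph{Ann. Acad. Sci. Fenn. Math.} 40
(2015), 375--383.

\bibitem{Cop78} W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture
Notes in Math. 629, Springer, 1978.

\bibitem{CF22} J.-F. Coulombel and G.~Faye. Generalized Gaussian bounds for
discrete convolution powers. arXiv:2012.09437.

\bibitem{DeA03} V.~De~Angelis. Asymptotic expansions and positivity of
coefficients for large powers of analytic functions.
\emph{Int. J. Math. Math. Sci.} (2003), 1003--1025.

\bibitem{FS18} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility
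result for string stability. arXiv:1804.04858.

\bibitem{KTP25} I.~Karafyllis, D.~Theodosis and M.~Papageorgiou. Sufficient
conditions for string stability. arXiv:2511.08027.

\bibitem{Mes92} V.~Z. Meshkov. On the possible rate of decay at infinity of
solutions of second order partial differential equations.
\emph{Math. USSR-Sb.} 72 (1992), 343--361.

\bibitem{MRS19} J.~Monteil, G.~Russo and R.~Shorten. On $\mathcal L_\infty$
string stability of nonlinear bidirectional asymmetric heterogeneous platoon
systems. arXiv:1801.07564.

\bibitem{Mor05} L.~Moreau. Stability of multiagent systems with time-dependent
communication links. \emph{IEEE Trans. Automat. Control} 50 (2005), 169--182.

\bibitem{NL17} A.~Nedi\'c and J.~Liu. On convergence r
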